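# The Information Capacity of Randomness Alignment Proofs of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomness alignment proves pure differential privacy by shifting the noise variables of an algorithm and adding up the shifts. In this paper we show that such a proof also limits the information that each noise variable can carry. If an algorithm draws $d$ variables and has an alignment of cost $c$, it reveals at most $d\ln(1+cR/d)$ nats about a change of $R$ records. In the worst case, this is asymptotically the only obstruction. For every $C>1$, implementing all $\epsilon$-differentially private mechanisms with $N$ outputs at alignment cost $C\epsilon$ takes $(1+o(1))\ln N/x_C$ noise variables in expectation, where $x_C>0$ solves $e^{x}-1=Cx$. For $C=1$, no number of variables is enough.

## 1. Introduction

A deployment of differential privacy [1] is only as trustworthy as its privacy proof, and the history of the Sparse Vector technique shows how easily such proofs go wrong [2]. For this reason, researchers have developed proof methods that reduce privacy to simple checks.

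One of the most successful is *randomness alignment*. It explains how to move the noise so that an adjacent database produces the same output, and charges the total movement as the privacy cost. Ding, Wang, Zhang and Kifer [3, Lemma 1] distilled the method into a template and used it to show that Noisy Max and Sparse Vector can release gap information for free.

The algorithms that fit this template draw a lot of noise. Noisy Max uses $N$ variables to select one of $N$ queries. Privacy does not require this, since the Exponential Mechanism [4] can be sampled from a single uniform variable. That mechanism, however, has been handled outside the template [5]. This suggests a question: **how many noise variables does an alignment proof need?**

We answer it with the exact leading constant. To select among $N$ items with $d$ noise variables, where $d$ is proportional to $\ln N$, an alignment proof must overstate the privacy cost of the Exponential Mechanism by a factor of asymptotically
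$$\frac{N^{1/d}-1}{\ln N^{1/d}}.$$
The same factor suffices for every mechanism with $N$ outputs.

The paper makes the following contributions.

- We prove a capacity bound for algorithms that fit the template (Theorem 1). It implies that some optimally accurate private algorithms have alignment cost almost exponential in the number of queries.
- We give a mechanism with three outputs that cannot be aligned at its true privacy cost, however it is implemented (Theorem 2).
- We match the capacity bound with a construction that uses only Laplace noise and constant shifts (Theorem 3). The construction extends to countably many outputs, at any factor $C>1$ (Theorem 4).
- We show that releasing extra information, as our construction does, is necessary for these results (Theorem 5).

Section 2 reviews related work, Section 3 fixes notation, and Section 4 recalls the template. Lower bounds are in Section 5 and constructions are in Section 6. Section 7 proves the lemma behind the constructions, and Section 8 concludes. Two remaining proofs are in the Appendix.

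## 2. Related Work

Randomness alignment underlies the verification tools LightDP, ShadowDP and CheckDP [6, 7, 8] and is closely related to approximate couplings [9]. Abstract couplings of output distributions characterize differential privacy [10], but they need not arise from moving the noise a short distance. Farzan et al. [11] use couplings to decide privacy for a class of programs resembling Sparse Vector. We know of no earlier result that relates alignment cost to the number of noise variables.

Canonne, Su and Vadhan [12] study how many random *bits* privacy requires. Ghentiyala et al. [13] answer $k$ linear queries with expected $\ell_\infty$ error $O(k/\epsilon)$ from $O(\log k)$ expected bits. In contrast, we show that an alignment proof at this accuracy needs $\Omega(k)$ *real-valued* variables.

Differential privacy alone gives information and packing bounds that are linear in $\epsilon R$ [14, 15]. Our logarithmic bound has the form of Verdú's capacity formula for additive exponential noise [16]. Lemma 2 is a one-dimensional relative of the Wasserstein continuity of entropy [17] and of displacement convexity [18].

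Our construction hides a change of volume in a widely spread noise level, an idea analogous to entanglement embezzlement [19]. Rejection sampling has been used before to simulate private mechanisms [20]. We also use two classical results from measure theory [21, 22].

## 3. Notation and Background

Databases form a countable set that is connected under a symmetric adjacency relation $D\sim D'$. All maps are measurable, $\|\cdot\|$ is the $\ell_1$ norm, and information is measured in nats.

We distinguish a *mechanism*, which is a family of distributions $p_D$ on a countable set $\Omega$, from a *program*. A program $M$ reads independent noise variables $\eta_1,\eta_2,\dots$ in order. It uses $D$ and the values read so far to decide when to stop and what to output. It *implements* $p$ if a fixed function of its output has distribution exactly $p_D$ for every $D$. For example, Noisy-Max-with-Gap implements Noisy Max.

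| Symbol | Meaning |
|---|---|
| $\operatorname{dist}(D,D')$ | length of a shortest path of adjacent databases |
| $f_i$ | density of $\eta_i$ |
| $\tau$ | number of variables read |
| $H=(\eta_1,\dots,\eta_\tau)$ | a *run*: the noise read in a terminating execution |
| $f(H)=\prod_{i\le\tau}f_i(\eta_i)$ | density of a run |
| $x_C$ | the positive root of $e^x-1=Cx$, for $C>1$ |

### 3.1 Formal Privacy

**Definition 1 (Pure Differential Privacy [1]).** A mechanism is $\epsilon$-differentially private if $p_D(\omega)\le e^\epsilon p_{D'}(\omega)$ for all $\omega$ and all $D\sim D'$.

## 4. Randomness Alignment

The template of [3] requires each $\ln f_i$ to be Lipschitz. We assume that $f_i$ is supported on an interval, and we rescale $\eta_i$ so that on this interval
$$|\ln f_i(x)-\ln f_i(y)|\le|x-y|. \tag{1}$$
To justify exchanging sums and expectations, we also assume $\sup_i\operatorname{Var}(\ln f_i(\eta_i))<\infty$. Laplace, exponential and uniform noise of any scales satisfy these assumptions. Our lower bounds do not cover discrete noise.

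**Definition 2 (Acyclic [3]).** A map on $\mathbb R^m$ is *acyclic* if, for some ordering of the coordinates, it adds to each coordinate a function of the earlier ones.

An acyclic map is a bijection, and by Fubini's theorem it preserves Lebesgue measure. Translations are acyclic.

**Definition 3 (Aligned Program).** A program is *$c$-aligned* if the following hold.

1. It terminates with probability 1 on every database.
2. Its output determines $\tau$.
3. For each $D\sim D'$ and each output, some acyclic map sends the runs with that output on $D$ to runs with that output on $D'$, moving each by at most $c$. This map is called a *local alignment*.
4. For each $D\sim D'$, only countably many distinct local alignments are used.

Lemma 1 of [3] states that a $c$-aligned program is $c$-differentially private. (There, alignments act on infinite noise vectors. Freezing the unread coordinates gives the form above.)

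Section 8 of [3] contains a more general theorem that also charges for changes of volume. That theorem can verify any mechanism with one uniform variable, because the Jacobian can be the very ratio $p_{D'}(\omega)/p_D(\omega)$ that is to be bounded. Our subject is the template, where the only cost is distance.

**Lemma 1.** *Let $M$ be $c$-aligned. For any $D$ and $D_0$, there is an injection from runs on $D$ to runs on $D_0$ that preserves output, length and Lebesgue measure, and moves each run by at most $c\cdot\operatorname{dist}(D,D_0)$.*

*Proof.* For adjacent databases, piece together the local alignments. There are countably many pieces, each is injective and preserves measure, and runs with different outputs have different images. In general, compose these maps along a shortest path. ∎

## 5. Limits of Alignment Proofs

### 5.1 The Capacity Bound

We first need a lemma about a single noise variable.

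**Lemma 2.** *Let $X$ have a density $f$ satisfying (1) on an interval $J$, and let $Y$ be a random variable with a density on $J$. Then there is a function $g\ge0$ on $J$ such that $\int_J g\le1+\mathbb E|X-Y|$ and $g(Y)$ has the same distribution as $f(X)$.*

*Proof.* Let $F$ and $F_Y$ be the distribution functions. By (1), $|f'|\le f$ almost everywhere, so $|f(x)-f(y)|\le|F(x)-F(y)|$. Hence $\Phi=f\circ F^{-1}$ extends to a 1-Lipschitz function on $[0,1]$.

Put $g=\Phi\circ F_Y$. Both $F(X)$ and $F_Y(Y)$ are uniform, so $g(Y)$ is distributed as $f(X)$. Finally, $g\le f+|F_Y-F|$ and $\int|F_Y-F|\le\mathbb E|X-Y|$. ∎

**Theorem 1 (Capacity).** *Let $M$ be $c$-aligned and let $D$ be a random database, independent of the noise. If $\mathbb E\tau\le d$ and $\mathbb E\operatorname{dist}(D,D_0)\le R$ for a fixed database $D_0$, then*
$$I(D;M(D))\le d\ln\Big(1+\frac{cR}{d}\Big).$$

*Proof.* Let $H$ be the run on $D$, and let $Y=(Y_1,\dots,Y_\tau)$ be the run on $D_0$ assigned to it by Lemma 1. The output is a function of $Y$. Given $D$, the density of $Y$ at its realized value is $f(H)$. Therefore, for any density $Q$ of total mass at most 1 on the runs on $D_0$,
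$$I(D;M(D))\le I(D;Y)\le\mathbb E\ln\frac{f(H)}{Q(Y)}. \tag{2}$$

Let $\pi_i=\mathbb P(\tau\ge i)$, ignoring indices with $\pi_i=0$, and let $r_i=\mathbb E[\,|Y_i-\eta_i|\mid\tau\ge i\,]$. Then
$$\sum_i\pi_i\le d,\qquad \sum_i\pi_ir_i=\mathbb E\|Y-H\|\le cR.$$

The event $\tau\ge i$ depends only on $D$ and the earlier noise, so conditionally on it $\eta_i$ still has density $f_i$. Apply Lemma 2 to $(\eta_i,Y_i)$ under this conditioning. We obtain $g_i$ with $0<b_i:=\int g_i\le1+r_i$.

Take $Q(y)=\prod_i g_i(y_i)/b_i$. This is the density of the runs on $D_0$ when the noise is drawn from the densities $g_i/b_i$, so its mass is at most 1. By (2),
$$I(D;M(D))\le\mathbb E\sum_{i\le\tau}\big(\ln f_i(\eta_i)-\ln g_i(Y_i)\big)+\sum_i\pi_i\ln(1+r_i).$$

Given $\tau\ge i$, the two logarithms in the first sum have the same distribution and uniformly bounded variance. Since $\sum_i\pi_i<\infty$, that sum is absolutely integrable and has mean 0. By Jensen's inequality, and because $d\ln(1+cR/d)$ increases with $d$, the second sum is at most $d\ln(1+cR/d)$. ∎

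### 5.2 Utilizing the Capacity Bound

**Corollary 1.** *Let $D_1,\dots,D_N$ be within distance $R$ of $D_0$. Suppose that, on each $D_j$, a $c$-aligned program reads at most $d$ variables in expectation and its output identifies $j$ with probability at least $1-\beta$. Then*
$$d\ln(1+cR/d)\ge(1-\beta)\ln N-\ln2 .$$

*Proof.* Choose $j$ uniformly and combine Theorem 1 with Fano's inequality. ∎

**Example 1 (Selection).** Let $D_j$ consist of $R$ votes for candidate $j$. To find this unanimous winner with probability $1-\beta$, an $\epsilon$-aligned program needs
$$R\ge\frac d\epsilon\Big(\big(N^{1-\beta}/2\big)^{1/d}-1\Big).$$
For constant $d$ and $\beta$ this is polynomial in $N$, whereas the Exponential Mechanism needs only $O(\ln N/\epsilon)$ votes.

**Example 2 (Counting Queries).** Suppose records lie in $\{0,1\}^k$ and a program estimates the $k$ column sums with expected $\ell_\infty$ error at most $\alpha$. Take the $2^k$ databases consisting of $R=\lceil8\alpha\rceil$ copies of one record. By Markov's inequality the record is identified with probability at least $3/4$, so
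$$c\ge\frac dR\Big(2^{(3k/4-1)/d}-1\Big).$$
For fixed $\epsilon$, error $O(k/\epsilon)$ at cost $O(\epsilon)$ therefore requires $d=\Omega(k)$.

In particular, run the algorithm of [13] with $\epsilon=1$, taking each random bit to be the sign of a Laplace variable. This program is 1-differentially private, but every alignment for it has cost $2^{\Omega(k/\log k)}$.

### 5.3 The True Privacy Cost Can Be Out of Reach

Let $\epsilon=\ln2$, and let $D_0$ be adjacent to $D_1,D_2,D_3$, with no other adjacencies. On outputs $\{1,2,3\}$, let $p_{D_0}$ be uniform. Let $p_{D_j}$ give probability $2/3$ to $j$ and $1/6$ to each other output. This mechanism is $\epsilon$-differentially private.

**Theorem 2.** *This mechanism has no $\epsilon$-aligned implementation, even one with $\mathbb E\tau=\infty$.*

*Proof.* Suppose it has one. Let $L_j(\omega)=p_{D_j}(\omega)/p_{D_0}(\omega)\in\{2,1/2\}$, and note that $L_1+L_2+L_3=3$.

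Fix $j$ and $\omega$. Apply Lemma 1 to the runs that yield $\omega$, starting from whichever of $D_0,D_j$ makes $\omega$ more likely. By (1), the map reduces density by at most a factor 2. The target set has exactly half the probability of the source set. So, up to null sets, the map is onto and reduces density by exactly a factor 2.

Inverting these maps where necessary gives an almost everywhere bijection $\psi_j$ from runs on $D_0$ to runs on $D_j$. It preserves length and Lebesgue measure, moves runs by at most $\epsilon$, and satisfies $f(\psi_jH)=L_jf(H)$, where $L_j$ is evaluated at the outcome of $H$.

Define
$$W_m(H)=\sum_{i\le\min(\tau,m)}\Big(\ln f_i(\eta_i)-\int f_i\ln f_i\Big).$$
By optional stopping, $W_m$ has mean 0 on every database. Write $\mathbb E_0$ for expectation on $D_0$. Then $\mathbb E_0[L_jW_m(\psi_jH)]=0$ for each $j$, and $\sum_j\mathbb E_0[L_jW_m(H)]=0$. Hence
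$$\sum_j\mathbb E_0\big[L_j\,\big(W_m(\psi_jH)-W_m(H)\big)\big]=0 .$$

The difference in parentheses is at most $\epsilon$ in absolute value, and it equals $\ln L_j$ once $m\ge\tau$. Bounded convergence gives $\sum_j\mathbb E_0[L_j\ln L_j]=0$. But this sum equals $\ln2$, a contradiction. ∎

## 6. Constructing Alignment Proofs

### 6.1 Matching the Capacity Bound

The main idea is that the $\ell_1$ ball of radius $\ell$ in $\mathbb R^d$ has volume proportional to $\ell^d$. Near the typical radius $\ell\approx d$ of Laplace noise, moving outward by $\epsilon$ multiplies volume by about $e^\epsilon$. This is just enough to make up for an outcome's share of the space shrinking by $e^{-\epsilon}$.

At larger radii the growth slows down. With $N=e^{xd}$, an outcome can lose a factor $N$ over $xd/\epsilon$ steps. Alignments of cost $C\epsilon$ can move it outward by $Cxd$, which gains a factor $(1+Cx)^d$. So there is enough room when $1+Cx>e^x$, that is, when $x<x_C$.

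The following lemma makes this precise for a single round, which is allowed to fail.

**Lemma 3 (One Round).** *Fix $C>1$, $0<x<x_C$ and $0<\beta\le1/4$. There are $\kappa>0$ and $d_0$ with the following property.*

*Let $d\ge d_0$, $|\Omega|\le e^{xd}$ and $\epsilon>0$. Let $h_D:\Omega\to[0,1]$ have total mass $m_D\le1-2\beta$ and satisfy $h_D\le e^\epsilon h_{D'}$ for all $D\sim D'$. Then some program reads exactly $d$ Laplace(1) variables and almost surely outputs a pair $(\omega,z)$ with $\omega\in\Omega\cup\{\bot\}$, such that:*

1. *each $\omega\in\Omega$ has probability $h_D(\omega)$;*
2. *for $D\sim D'$, the local alignments are translations from a countable set, of length at most*
$$\begin{cases}C\epsilon+\epsilon e^{-\kappa d}&\text{if }\omega\ne\bot,\\[2pt] \frac{2C}{\beta}|m_D-m_{D'}|+\epsilon e^{-\kappa d}&\text{if }\omega=\bot.\end{cases}$$

The proof is in Section 7. As in Sparse Vector, an output of $\bot$ costs almost nothing, so we can repeat until a round succeeds.

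> **Algorithm 1: Aligned-Sampler**
>
> **Input:** mechanism $p$, database $D$, parameters $d$ and $\beta$.
>
> For $t=0,1,2,\dots$:
> 1. Run the program of Lemma 3 with $h=(1-2\beta)p$ on $d+t$ fresh variables.
> 2. Output its result $(\omega_t,z_t)$.
> 3. If $\omega_t\ne\bot$, stop.

Let $d^*(N,C,\epsilon)$ be the infimum of the numbers $d$ with the following property: every $\epsilon$-differentially private mechanism with at most $N$ outputs has a $C\epsilon$-aligned implementation with $\mathbb E\tau\le d$ on every database.

**Theorem 3 (Optimal Tradeoff).** *For all $\epsilon>0$ and $C>1$, as $N\to\infty$,*
$$d^*(N,C,\epsilon)=(1+o(1))\,\frac{\ln N}{x_C}.$$
*The upper bound is uniform in $\epsilon$ and uses only Laplace noise and translations. The lower bound holds for the Exponential Mechanism on histograms.*

*Proof.* **Upper bound.** Fix $1<C'<C$, $0<x<x_{C'}$ and $0<\beta\le1/4$. Run Algorithm 1 with $d=\lceil\ln N/x\rceil$, using Lemma 3 with $C'$. Each round succeeds with probability $1-2\beta$, and its outcome on success has distribution $p_D$. So the algorithm terminates almost surely and implements $p$. Its output determines $\tau$, and
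$$\mathbb E\tau=\sum_{t\ge0}(2\beta)^t(d+t)\le\frac d{1-2\beta}+2 .$$

For a local alignment, concatenate the translations of the rounds. There are countably many such concatenations. The mass $m_D$ does not depend on $D$, and only the last round succeeds. The cost is therefore at most
$$C'\epsilon+\epsilon\sum_{t\ge0}e^{-\kappa(d+t)},$$
which is at most $C\epsilon$ for large $N$. Since $x_C$ is continuous in $C$, we may take $x$ arbitrarily close to $x_C$ and $\beta$ arbitrarily close to 0.

**Lower bound.** Let records be votes in $\{1,\dots,N\}$, with adjacency given by adding or removing a vote. Let $p_D(j)\propto e^{\epsilon n_j(D)}$, where $n_j$ counts the votes for $j$. This mechanism is $\epsilon$-differentially private.

Let $D_0$ be empty and let $D_j$ contain $R=\lceil\ln(N\ln N)/\epsilon\rceil$ votes for $j$. Then $p_{D_j}(j)\ge1-1/\ln N$. By Corollary 1, any $C\epsilon$-aligned implementation with $\mathbb E\tau\le d$ satisfies
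$$d\ln(1+C\epsilon R/d)\ge\ln N-2 .$$
Suppose $d=\ln N/x$ is feasible for infinitely many $N$. Dividing by $\ln N$ and taking the limit gives $\ln(1+Cx)\ge x$, so $x\le x_C$. ∎

For example, a proof that loses a factor 2 needs about $0.80\ln N$ variables, and a proof that loses 10% needs about $5.3\ln N$. As $C\to1$, the coefficient grows like $1/(2(C-1))$.

In the histogram example, $cR/d$ tends to $e^{x_C}-1$, which takes every positive value as $C$ varies. So Theorem 1 is asymptotically tight at every ratio $cR/d$.

### 6.2 Infinitely Many Outputs

Spreading the outcomes over different rounds removes the finiteness assumption.

**Theorem 4.** *For every $C>1$, every $\epsilon$-differentially private mechanism with countably many outputs has a $C\epsilon$-aligned implementation using Laplace noise and translations.*

By Theorem 2, the condition $C>1$ cannot be relaxed.

### 6.3 The Role of Extra Information

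Algorithm 1 releases the auxiliary values $z_t$, much as the algorithms of [3] release gaps. There, the extra information was a benefit discovered through the proof. In general, the proof cannot do without it.

**Theorem 5.** *Suppose all noise densities are positive on $\mathbb R$. Let a $c$-aligned program output a single bit, equal to 1 with probability $e^\epsilon/(1+e^\epsilon)$ on $D$ and $1/(1+e^\epsilon)$ on some $D'\sim D$. Then $c\ge2\ln\frac{1+e^\epsilon}2$.*

This bound exceeds $\epsilon$, and its ratio to $\epsilon$ tends to 2 as $\epsilon$ grows. Theorems 4 and 5 are proved in the Appendix.

## 7. Volume Profiles and Proof of Lemma 3

Let $\lambda$ be $2^{-d}$ times Lebesgue measure on $\mathbb R^d$. Laplace noise has density $e^{-\|H\|}$ with respect to $\lambda$, and the ball of radius $\ell$ has measure
$$v(\ell)=\ell^d/d!\,.$$
We first show that, to build an aligned program, it is enough to decide how much of each ball belongs to each outcome. We use two classical facts.

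**Purification [21].** Let $\mu_1,\mu_2$ be finite atomless measures on a set $Q$, and let $s_\omega$ be finitely many nonnegative functions with sum 1. Then $Q$ has a measurable partition $(Q_\omega)$ with $\mu_i(Q_\omega)=\int_Qs_\omega\,d\mu_i$ for all $i$ and $\omega$.

**Equidecomposition [22].** Two subsets of $\mathbb R^d$ with equal finite measure can be matched, up to null sets, by a bijection made of countably many translations. Indeed, by Fubini's theorem any two sets of positive measure have translates that overlap in positive measure. A maximal disjoint family of such matched pieces is countable and exhausts both sets.

**Lemma 4.** *For each $D$ and each $\omega$ in a finite set, let $V_{D,\omega}:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\sum_\omega V_{D,\omega}=v$. Suppose there are numbers $c_\omega(D,D')=c_\omega(D',D)\ge0$ such that*
$$V_{D,\omega}(\ell)\le V_{D',\omega}\big(\ell+c_\omega(D,D')\big)\quad\text{for all }\ell\text{ and }D\sim D'. \tag{3}$$
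*Then, for every $\delta>0$, some program reads $d$ Laplace(1) variables and almost surely outputs a pair $(\omega,z)$, where $\omega$ has probability $\int_0^\infty e^{-\ell}V_{D,\omega}(\ell)\,d\ell$. Its local alignments are translations from a countable set, of length at most $c_\omega(D,D')+\delta$.*

*Proof.* The increments of $V_{D,\omega}$ are bounded by those of $v$, so it is locally Lipschitz. By (3) and connectivity, $V_{D,\omega}(\infty)$ does not depend on $D$. Let
$$Z_\omega=\{z\in\mathbb R^d:0<v(\|z\|)<V_{D,\omega}(\infty)\}.$$
For $z\in Z_\omega$, put $\Lambda_{D,\omega}(z)=\ell z/\|z\|$, where $\ell$ is the least number with $V_{D,\omega}(\ell)\ge v(\|z\|)$. Applying (3) in both directions gives
$$\|\Lambda_{D,\omega}(z)-\Lambda_{D',\omega}(z)\|\le c_\omega(D,D'). \tag{4}$$

The map $\Lambda_{D,\omega}$ is radial, and the preimage of the ball of radius $\ell$ has measure $V_{D,\omega}(\ell)$. So it carries $\lambda$ to the measure with $\lambda$-density
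$$s_\omega(H)=V'_{D,\omega}(\|H\|)/v'(\|H\|).$$
These densities sum to 1 almost everywhere.

Fix $D$ and tile $\mathbb R^d$ by cubes of $\ell_1$ diameter $\delta/2$. In each cube $Q$, apply purification to $\lambda$ and the Laplace distribution. The resulting set $Q_\omega$ has the same $\lambda$-measure as $\Lambda_{D,\omega}^{-1}(Q)$, so we can match the two by equidecomposition. Together these matchings give a bijection $T_D:H\mapsto(\omega,z)$ between full-measure subsets of $\mathbb R^d$ and of the disjoint union of the $Z_\omega$.

There are countably many databases, so after discarding null sets all the $T_D$ have the same range. The program outputs $T_D(H)$, and does not terminate on the null set where this is undefined. By purification and integration by parts, $\omega$ has probability
$$\int s_\omega(H)e^{-\|H\|}\,d\lambda=\int_0^\infty e^{-\ell}V'_{D,\omega}(\ell)\,d\ell=\int_0^\infty e^{-\ell}V_{D,\omega}(\ell)\,d\ell .$$

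Each output comes from exactly one run on each database. So translation by $T_{D'}^{-1}(\omega,z)-T_D^{-1}(\omega,z)$ is a local alignment. These vectors lie in a countable set, because each $T_D$ uses countably many translations. Finally, $T_D^{-1}(\omega,z)$ lies in the same cube as $\Lambda_{D,\omega}(z)$, so (4) gives the bound on the length. ∎

We now prove Lemma 3. Throughout, "large $d$" depends only on $C$, $x$ and $\beta$.

**Parameters.** Fix $x'\in(x,x_C)$, so that $\ln(1+Cx')>x'$. For $s>0$ put
$$t_0=1+s,\qquad t_1=1+2s,\qquad t_2=t_0+Cx'.$$
Choose $s$ so small that $t_1<C$, $\ t_2-t_1>Cx$, and $\ln(t_2/t_0)>x'$.

The function $\theta(t)=\ln(t/t_0)-(t-t_0)/C$ is concave, vanishes at $t_0$, and is positive at $t_2$. So $\theta\ge0$ on $[t_0,t_2]$, and there is $\kappa>0$ with $\theta\ge2\kappa$ on $[t_1,t_2]$.

**The base profile.** Define
$$u(\ell)=\begin{cases}v(\ell)&\ell\le t_0d,\\ v(t_0d)\,e^{(\ell-t_0d)/C}&\ell\ge t_0d.\end{cases}$$
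For $t\ge t_0$ we have $u(td)=e^{-d\theta(t)}v(td)$. Since $v'/v=d/\ell$ and $t_1<C$,
$$u(\ell+C\epsilon)\ge e^\epsilon u(\ell)\ \text{ for all }\ell,\qquad u\le v\ \text{ and }\ u'\le v'\ \text{ on }[0,t_1d]. \tag{5}$$

Let $a=\int_0^\infty e^{-\ell}u(\ell)\,d\ell$, which is finite because $C>1$. It is at least the probability that a Gamma$(d+1)$ variable is at most $t_0d$, so $a\ge1-\beta$ for large $d$. Put $y_{D,\omega}=h_D(\omega)/a$. Then $\sum_\omega y_{D,\omega}\le1-\beta$.

**The profiles.** Let $K=u(t_1d)$ and $K'=2^{1/(C-1)}K$, and define
$$G(w)=w+(w-K)_+-2(w-K')_+ .$$
This function has successive slopes 1, 2 and 0, so it is nondecreasing and
$$wG'(w)\le2\min(w,K'). \tag{6}$$
Set
$$V_{D,\omega}=G(y_{D,\omega}\,u)\quad(\omega\in\Omega),\qquad V_{D,\bot}=v-\sum_{\omega\in\Omega}V_{D,\omega}.$$

**Output probabilities.** Let $0<y\le1$ and $A\ge K$. The function $(yu-A)_+$ vanishes for $\ell\le t_1d$. Beyond that point, $e^{-\ell}$ is proportional to $u^{-C}$ and $d\ell=C\,du/u$. The substitution $u=Aw/y$ then shows that, for fixed $y$,
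$$\int_0^\infty e^{-\ell}(yu-A)_+\,d\ell\ \text{ is proportional to }A^{1-C}.$$
Since $K^{1-C}=2K'^{\,1-C}$, the two corrections in $G$ cancel. Therefore
$$\int_0^\infty e^{-\ell}V_{D,\omega}(\ell)\,d\ell=y_{D,\omega}\,a=h_D(\omega).$$

**Alignment cost on success.** By (5) and the monotonicity of $G$, condition (3) holds with $c_\omega=C\epsilon$ for every $\omega\in\Omega$.

**Alignment cost on failure.** Let $\xi=t_2e^{-2\kappa d}$. We claim that, for large $d$ and $D\sim D'$,
$$V'_{D,\bot}\ge\beta v',\qquad|V_{D,\bot}-V_{D',\bot}|\le\big(2C|m_D-m_{D'}|+4\epsilon\xi\big)\,v'. \tag{7}$$

For $\ell\le t_1d$ we have $V_{D,\bot}=v-(m_D/a)u$. Both inequalities follow from (5), together with $m_D/a\le1-\beta$, $\ a\ge1/2$ and $v=(\ell/d)v'\le Cv'$.

Now let $\ell\ge t_1d$ and $t=\min(\ell/d,t_2)$. For large $d$,
$$u(t_2d)=Ke^{(t_2-t_1)d/C}\ge e^{xd}K'\ge|\Omega|K'.$$
Using $v(td)=t\,v'(td)$ and the monotonicity of $v'$, we get
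$$\sum_{\omega\in\Omega}\min\big(y_{D,\omega}u(\ell),K'\big)\le\min\big(u(\ell),|\Omega|K'\big)\le u(td)\le e^{-2\kappa d}v(td)\le\xi v'(\ell). \tag{8}$$

In this range $u'=u/C$, so (6) and (8) give $\sum_{\omega\in\Omega}V'_{D,\omega}\le2\xi v'$. This is at most $(1-\beta)v'$ for large $d$, which proves the first inequality in (7).

For the second, integrate (6) with respect to $\ln w$ over an interval of length at most $\epsilon$:
$$|V_{D,\omega}-V_{D',\omega}|\le2\epsilon\big(\min(y_{D,\omega}u,K')+\min(y_{D',\omega}u,K')\big).$$
By (8), the sum over $\omega$ is at most $4\epsilon\xi v'$. This proves (7).

In particular, $V_{D,\bot}$ is nondecreasing and nonnegative. Put $c_\bot=(2C|m_D-m_{D'}|+4\epsilon\xi)/\beta$. Since $v'$ is nondecreasing, (7) gives
$$V_{D,\bot}(\ell)\le V_{D',\bot}(\ell)+\beta c_\bot v'(\ell)\le V_{D',\bot}(\ell+c_\bot),$$
which is condition (3) for $\bot$.

For large $d$ we have $4\xi/\beta\le e^{-\kappa d}/2$. Lemma 4 with $\delta=\epsilon e^{-\kappa d}/2$ completes the proof of Lemma 3. ∎

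## 8. Conclusions and Future Work

An alignment proof of cost $c$ with $d$ noise variables certifies the information bound $d\ln(1+cR/d)$, where privacy alone gives $cR$. This bound determines the asymptotically optimal tradeoff between the number of noise variables and the tightness of the proof. The true privacy cost can always be approached, but cannot always be attained.

Our implementations are measurable maps, and we make no claim that they are efficient or can be found by existing verification tools. Finding efficient versions is a natural next step. Other open directions are a capacity bound for discrete noise and the optimal tradeoff when $\tau$ is bounded in the worst case.

## Appendix A. Proofs

### A.1 Proof of Theorem 4

Fix $D_0$, $\ 1<C'<C$ and $0<\gamma<\min(\epsilon,1/4)$, and write $\rho=\operatorname{dist}(D,D_0)$. Choose finite sets $\emptyset=\Omega_0\subseteq\Omega_1\subseteq\cdots$ with union $\Omega$ and $p_{D_0}(\Omega\setminus\Omega_t)\le e^{-\epsilon t}$. For a constant $L$, define
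$$\sigma_t=\frac1{1+e^{\gamma(t-\rho-L)}},\qquad E_t=e^{\gamma(t-\rho-L)}\,p_D(\Omega\setminus\Omega_t).$$
Group privacy gives $p_D(\Omega\setminus\Omega_t)\le\min(1,e^{\epsilon(\rho-t)})$. So we can choose $L$ such that, for every $D$,
$$\sum_{t\ge0}E_t\le e^{-\gamma L}\sum_{j\in\mathbb Z}\min\big(e^{\gamma j},e^{(\gamma-\epsilon)j}\big)\le\gamma .$$

We specify the joint distribution of the outcome $\omega\sim p_D$ and the round $T\ge1$ in which it is produced. Let $\mathbb P(T>t\mid\omega)$ equal $\sigma_t$ if $\omega\in\Omega_t$, and 1 otherwise. Then $T$ is almost surely finite and $\mathbb P(T>t)=\sigma_t(1+E_t)$.

Put $\mu_t=1-\sigma_t/\sigma_{t-1}=(1-e^{-\gamma})(1-\sigma_t)$. Given $T\ge t$, round $t$ must produce $\omega$ with probability
$$h_{t,D}(\omega)=\frac{p_D(\omega)}{1+E_{t-1}}\cdot\begin{cases}\mu_t&\omega\in\Omega_{t-1},\\ (1-\sigma_t)/\sigma_{t-1}&\omega\in\Omega_t\setminus\Omega_{t-1},\\ 0&\omega\notin\Omega_t.\end{cases}$$
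Between adjacent databases, each of $\sigma_t$, $1-\sigma_t$ and $1+E_t$ changes by a factor of at most $e^\gamma$. Hence $h_{t,D}\le e^{\epsilon+3\gamma}h_{t,D'}$.

The total mass of $h_{t,D}$ is
$$m_{t,D}=1-(1-\mu_t)\frac{1+E_t}{1+E_{t-1}}.$$
So $|m_{t,D}-\mu_t|\le E_t+E_{t-1}$, and $m_{t,D}\le2\gamma\le1/2$. Also, $\mu_t$ is an increasing function of $t-\rho$ with values in $[0,\gamma]$, so its changes between adjacent databases telescope to at most $\gamma$. It follows that
$$\sum_t|m_{t,D}-m_{t,D'}|\le5\gamma .$$

Implement round $t$ by Lemma 3 on $\Omega_t$, with parameters $C'$, $\ \beta=1/4$, privacy level $\epsilon+3\gamma$ and any fixed $x<x_{C'}$. Use $d_t$ variables, with $d_t$ large enough that the lemma applies and $\sum_te^{-\kappa d_t}\le\gamma$. Output the results of all rounds, and stop at the first success.

This program implements $p$. Its local alignments are countably many concatenated translations, of cost at most
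$$(C'+\gamma)(\epsilon+3\gamma)+40C'\gamma .$$
For small $\gamma$ this is at most $C\epsilon$. ∎

### A.2 Proof of Theorem 5

All runs with output 1 have the same length $m$. Let $S\subseteq\mathbb R^m$ be the set of these runs on $D$, and let $H\mapsto H+\psi(H)$ be their local alignment. Truncate the coordinates of $\psi$, in their acyclic order, so that $\|\psi\|\le c$ on all of $\mathbb R^m$. This preserves acyclicity and changes nothing on $S$.

For $0\le t\le1$, the map $H\mapsto H+t\psi(H)$ is acyclic, so it is a measure-preserving bijection. Therefore, if
$$A(t)=\int_Sf(H+t\psi(H))\,dH,\qquad\text{then}\qquad1-A(t)=\int_{\mathbb R^m\setminus S}f(H+t\psi(H))\,dH .$$
By (1), both $\ln A$ and $\ln(1-A)$ are $c$-Lipschitz. Hence $|A'|\le c\min(A,1-A)$ almost everywhere.

We have $A(0)=e^\epsilon/(1+e^\epsilon)$. The alignment sends $S$ into the runs with output 1 on $D'$, so $A(1)\le1/(1+e^\epsilon)$. Thus
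$$c\ge\int_{1/(1+e^\epsilon)}^{e^\epsilon/(1+e^\epsilon)}\frac{dw}{\min(w,1-w)}=2\ln\frac{1+e^\epsilon}2 .\qquad∎$$
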